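\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathbf P}
\newcommand{\Sx}{\mathbf S}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\conv}{conv}

\title{A short proof that the characteristic imset polytope\\ for ordered nodes is a product of simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a paper first posted in 2012, J.~Xi and R.~Yoshida proved that the characteristic imset polytope (cim-polytope) of the Bayesian networks with a given node ordering is a direct product of simplices, and they determined its edges and facets. In this paper we derive all three results from one identity. We encode the coordinates belonging to each node in a polynomial which, for the imset of a graph, collapses to the monomial of that node's parent set. Its coefficients are the barycentric coordinates of the simplex and also give the facet inequalities. The proof uses no induction or case analysis, and it allows an arbitrary list of permitted parent sets at each node. As consequences we obtain the facets under a bound on the number of parents, which Xi and Yoshida left open, and we correct their formula for networks with fixed edges.
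\end{abstract}

\noindent\textbf{Key words.} Bayesian network, characteristic imset polytope, diagnosis model, product of simplices, M\"obius inversion.

\smallskip
\noindent\textbf{AMS subject classifications.} 52B12, 52B05, 62H22.

\section{Introduction}

A Bayesian network (BN) describes the conditional independences among a set of random variables by a directed acyclic graph (DAG) \cite{Lauritzen}. When the graph is unknown, it is commonly selected by maximizing a score computed from data.

In 2010, M.~Studen\'y, J.~Vomlel, and R.~Hemmecke recast this selection as a linear program \cite{SVH}. In the same year M.~Studen\'y, R.~Hemmecke, and S.~Lindner introduced the zero-one vectors called \emph{characteristic imsets} \cite{SHL}. Their convex hull, the \emph{cim-polytope}, serves as the feasible region.

The facets of this polytope are not known in general \cite{CHP}. J.~Xi and R.~Yoshida \cite{XY} settled the case in which all arrows must respect a given ordering of the nodes. Their main theorem says that the polytope for $n$ ordered nodes is
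\[
\Delta_{2^1-1}\times\Delta_{2^2-1}\times\cdots\times\Delta_{2^{n-1}-1},
\]
where $\Delta_d$ denotes a $d$-dimensional simplex. They also show that its edges join the graphs which differ in exactly one parent set, and that its facets are given by certain alternating sums. They first treat bipartite networks, known as \emph{diagnosis models}, and they give separate arguments for the simplices, the products, the edges, and the facets. Later papers quote the result \cite{LR,CHP}, and we know of no other written proof.

In this paper, we first prove a one-line polynomial identity that reads the parent sets of a graph off its imset. From it we then deduce the product structure and all faces together, for any lists of permitted parent sets. Finally we choose the lists to recover the theorems of \cite{XY}. One of those statements, Theorem 4.7 on fixed edges, is false as printed; we give a counterexample and prove the corrected form. Our references to \cite{XY} concern the arXiv version, which we have not compared with the journal version.

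The ingredients are known. The identity is a generating-function form of M\"obius inversion on subsets \cite{Rota}, and the simplex attached to a single node is familiar in zero-one programming \cite{SA,LS,Laurent}. In 2010, T.~Jaakkola et al.\ encoded DAGs by the indicators of their parent sets \cite{JSGM}. M.~Studen\'y and D.~Haws showed that the characteristic imset is a linear function of these indicators, in general many-to-one \cite[Lemma 7]{SH}. J.~Cussens et al.\ studied a fixed ordering in the indicator coordinates, where one can optimize node by node \cite[Section 7.1]{CJKB}. What we add is the observation that, for a fixed ordering, a shift of variables inverts the map of Studen\'y and Haws, and that this one step replaces the separate arguments of \cite{XY}.

The sections are arranged as follows. Section \ref{sec:def} contains the notation and the identity. Section \ref{sec:diag} states the results for diagnosis models, and Section \ref{sec:BN} those for ordered nodes in general. Their proofs are in Section \ref{sec:proof}. Section \ref{sec:dis} compares the argument with the original one and points out where it stops.

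\section{Definitions and a proposition for ordered nodes}\label{sec:def}

We label the nodes by $N=\{1,\ldots,n\}$, $n\geq2$, in the given order, and put $N_i=\{1,\ldots,i-1\}$. The set of parents of $i$ in a graph $G$ is $\pa_G(i)$. A \emph{face} of a polytope is the set of maximizers of a linear function, so faces are nonempty here. A $d$-dimensional polytope is \emph{simple} if each vertex lies on exactly $d$ edges.

\begin{defn}
A \emph{parent list} is a sequence $\F=(\F_1,\ldots,\F_n)$ in which $\F_i$ is a nonempty family of subsets of $N_i$. Let $\G_\F$ be the class of directed graphs on $N$ with $\pa_G(i)\in\F_i$ for all $i$. For parent lists $\E$ and $\F$, we write $\E\subseteq\F$ if $\E_i\subseteq\F_i$ for all $i$.
\end{defn}

All arrows lead from smaller to larger nodes. Hence every choice of one set from each $\F_i$ gives a DAG.

\begin{defn}
The \emph{characteristic imset} $c_G$ of a DAG $G$ has a coordinate for each $T\subseteq N$ with $|T|\geq2$. This coordinate is $1$ if $T\setminus\{i\}\subseteq\pa_G(i)$ for some $i\in T$, and $0$ otherwise. The \emph{cim-polytope} of $\F$ is $\PP_\F=\conv\{c_G:G\in\G_\F\}$. Two graphs in $\G_\F$ are \emph{neighbors} if their imsets are the endpoints of an edge of $\PP_\F$.
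\end{defn}

We group the coordinates of a vector $x=(x(T))_{|T|\geq2}$ by the largest element of $T$. Thus $x=(x_1,\ldots,x_n)$, where the \emph{block} $x_i$ has the entries $x_i(t)=x(t\cup\{i\})$ for $\emptyset\neq t\subseteq N_i$. The first block is empty. We also use the constant $x_i(\emptyset)=1$.

For $G\in\G_\F$, only the largest element of $T$ can have all the other elements as parents. Therefore, for all $t\subseteq N_i$,
\begin{equation}\label{eq:block}
(c_G)_i(t)=\begin{cases}1&\text{if }t\subseteq\pa_G(i),\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{defn}
For a real vector $x$ and a node $i$, consider the polynomial
\begin{equation}\label{eq:f}
f_{i,x}(z)=\sum_{t\subseteq N_i}x_i(t)\prod_{j\in t}(z_j-1).
\end{equation}
For $s\subseteq N_i$, let $\lambda_{i,s}(x)$ be the coefficient of $\prod_{j\in s}z_j$ in it, that is,
\begin{equation}\label{eq:lambda}
\lambda_{i,s}(x)=\sum_{s\subseteq t\subseteq N_i}(-1)^{|t|-|s|}\,x_i(t).
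\end{equation}
This is an affine function of the block $x_i$ alone.
\end{defn}

\begin{prop}\label{prop:key}
The functions $\lambda_{i,s}$ have the following properties.
\begin{itemize}
\item[(i)] The values $\lambda_{i,s}(x)$ determine $x$.
\item[(ii)] $\sum_{s\subseteq N_i}\lambda_{i,s}(x)=1$ for every $i$ and $x$.
\item[(iii)] For $G\in\G_\F$, the value $\lambda_{i,s}(c_G)$ is $1$ if $s=\pa_G(i)$, and $0$ otherwise.
\end{itemize}
\end{prop}

\begin{proof}
For (i), replace each $z_j$ by $z_j+1$ in \eqref{eq:f}; the coefficients become the numbers $x_i(t)$. For (ii), set every $z_j=1$. For (iii), Equation \eqref{eq:block} gives
\begin{equation}\label{eq:identity}
f_{i,c_G}(z)=\sum_{t\subseteq\pa_G(i)}\ \prod_{j\in t}(z_j-1)
=\prod_{j\in\pa_G(i)}\bigl(1+(z_j-1)\bigr)=\prod_{j\in\pa_G(i)}z_j,
\end{equation}
which is the monomial of $\pa_G(i)$.
\end{proof}

\section{Cim-polytopes of diagnosis models}\label{sec:diag}

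Let $n=m+r$ with $m,r\geq1$. The nodes in $A=\{1,\ldots,m\}$ are called \emph{diseases}, and the other $r$ nodes \emph{symptoms}. A \emph{diagnosis model} is a graph in which every arrow leads from a disease to a symptom. Let $\PP_{m,r}$ be the cim-polytope of these graphs, with the identically zero coordinates omitted. The next statement collects Theorems 3.2, 3.3, 3.5, 3.8, and 6.1 of \cite{XY}.

\begin{thm}\label{thm:diag}
$\PP_{m,r}$ is the direct product of $r$ copies of $\PP_{m,1}=\Delta_{2^m-1}$, one for each symptom. It is simple of dimension $r(2^m-1)$. Two diagnosis models are neighbors if and only if their parent sets differ at exactly one symptom. There is one facet for each symptom $i$ and each $s\subseteq A$. It is defined by
\[
\sum_{s\subseteq t\subseteq A}(-1)^{|t|-|s|}\,x_i(t)\geq0,
\]
and it contains $c_G$ exactly when $\pa_G(i)\neq s$.
\end{thm}

The proof is in Section \ref{sec:special}.

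\begin{ex}
Take two diseases and one symptom, and write $u,v,w$ for the coordinates indexed by $\{1,3\},\{2,3\},\{1,2,3\}$. Then
\begin{align*}
f_{3,x}(z)&=1+u(z_1-1)+v(z_2-1)+w(z_1-1)(z_2-1)\\
&=(1-u-v+w)+(u-w)z_1+(v-w)z_2+wz_1z_2.
\end{align*}
At the four imsets this polynomial equals $1$, $z_1$, $z_2$, and $z_1z_2$. The tetrahedron $\PP_{2,1}$ is the set where its four coefficients are nonnegative.
\end{ex}

\section{Cim-polytopes of Bayesian networks with ordered nodes}\label{sec:BN}

\subsection{Structure and faces of $\PP_\F$}

\begin{thm}\label{thm:main}
Let $\F$ be a parent list, and let $\Sx_i=\conv\{(c_G)_i:G\in\G_\F\}$.
\begin{itemize}
\item[(a)] \emph{(Structure.)} $\PP_\F=\Sx_1\times\cdots\times\Sx_n$, and $\Sx_i$ is a simplex of dimension $|\F_i|-1$. Moreover, $\PP_\F$ is the set of all $x$ such that, for all $i\in N$ and $s\subseteq N_i$,
\begin{equation}\label{eq:H}
\lambda_{i,s}(x)\geq0\ \text{ if } s\in\F_i,\qquad
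\lambda_{i,s}(x)=0\ \text{ if } s\notin\F_i.
\end{equation}
\item[(b)] \emph{(Faces.)} The map $\E\mapsto\PP_\E$ is a bijection from the parent lists $\E\subseteq\F$ to the faces of $\PP_\F$.
\item[(c)] \emph{(Edges.)} Two graphs in $\G_\F$ are neighbors if and only if their parent sets differ at exactly one node. Equivalently, the edges are the products of an edge of one $\Sx_i$ with a vertex of every other factor. The polytope is simple.
\item[(d)] \emph{(Facets.)} There is one facet for each pair $(i,s)$ with $s\in\F_i$ and $|\F_i|\geq2$. It is defined by $\lambda_{i,s}(x)\geq0$, and it contains the vertex $c_G$ exactly when $\pa_G(i)\neq s$.
\end{itemize}
\end{thm}

The proof is in Section \ref{sec:mainproof}, and the corollaries below are derived in Section \ref{sec:special}. The first of them is the main result of Xi and Yoshida \cite[Theorems 4.3 and 4.6, Remark 4.4]{XY}.

\begin{cor}\label{cor:order}
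The cim-polytope of all DAGs that respect the ordering is
\[
\PP_{[n]}=\PP_{1,1}\times\cdots\times\PP_{n-1,1}
=\Delta_{2^1-1}\times\cdots\times\Delta_{2^{n-1}-1},
\]
where the factor $\PP_{i,1}$ has diseases $1,\ldots,i$ and symptom $i+1$. It is simple of dimension $2^n-n-1$, and its edges are those of Theorem \ref{thm:main}(c). Its facets are defined by $\lambda_{i,s}(x)\geq0$ for $2\leq i\leq n$ and $s\subseteq N_i$.
\end{cor}

\subsection{Graphs with fixed and forbidden edges}

Given sets $\Omega_i^0\subseteq\Omega_i^1\subseteq N_i$, let $\PP_\Omega$ be the cim-polytope of the graphs with $\Omega_i^0\subseteq\pa_G(i)\subseteq\Omega_i^1$ for all $i$. Put $d_i=|\Omega_i^1|-|\Omega_i^0|$.

\begin{cor}\label{cor:fixed}
We have
\[
\PP_\Omega=\Delta_{2^{d_2}-1}\times\cdots\times\Delta_{2^{d_n}-1}.
\]
Up to zero coordinates, the factor of node $i$ is a face of the cim-polytope for diseases $\Omega_i^1$ and the single symptom $i$. The edges of $\PP_\Omega$ are those of Theorem \ref{thm:main}(c), and its facets are defined by
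\[
\sum_{s\subseteq t\subseteq\Omega_i^1}(-1)^{|t|-|s|}\,x_i(t)\geq0
\qquad(d_i\geq1,\ \ \Omega_i^0\subseteq s\subseteq\Omega_i^1).
\]
\end{cor}

\begin{rem}
In \cite[Theorem 4.7]{XY} the factor $\Delta_{2^{d_i}-1}$ appears $2^{|\Omega_i^0|}$ times. This agrees with Corollary \ref{cor:fixed} when no edges are fixed, but it fails in general. Take $n=3$, forbid $1\to2$, and fix $1\to3$. Only two graphs remain. In the coordinates $12,13,23,123$ their imsets are $(0,1,0,0)$ and $(0,1,1,1)$. The polytope is a segment, whereas the formula in \cite{XY} gives a square. The groups of coordinates treated there as independent factors, here $x(23)$ and $x(123)$, are equal on the polytope.
\end{rem}

\subsection{Graphs with a bounded number of parents}

The facets in the following case were left open in \cite[Section 8.2]{XY}.

\begin{cor}\label{cor:bounded}
Let $k\geq1$. The cim-polytope of the DAGs that respect the ordering and have at most $k$ parents per node is a direct product of simplices. It is full-dimensional in the coordinates $x(T)$ with $2\leq|T|\leq k+1$, and all other coordinates vanish on it. Its facets are defined by
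\[
\sum_{s\subseteq t\subseteq N_i,\ |t|\leq k}(-1)^{|t|-|s|}\,x_i(t)\geq0
\qquad(2\leq i\leq n,\ \ s\subseteq N_i,\ \ |s|\leq k).
\]
\end{cor}

\section{Proofs in Sections \ref{sec:diag} and \ref{sec:BN}}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}
The labels (i)--(iii) refer to Proposition \ref{prop:key}.

(a) By (iii) and convexity, every point of $\PP_\F$ satisfies \eqref{eq:H}. Conversely, suppose that $x$ satisfies \eqref{eq:H}. By (ii) we can draw a random graph $G\in\G_\F$ by choosing $\pa_G(i)=s$ with probability $\lambda_{i,s}(x)$, independently for each $i$. Since $\lambda_{i,s}$ is affine, (iii) gives
\[
\lambda_{i,s}\bigl(\mathbb E[c_G]\bigr)=\Pr\bigl(\pa_G(i)=s\bigr)=\lambda_{i,s}(x).
\]
By (i), $x=\mathbb E[c_G]\in\PP_\F$.

Each condition in \eqref{eq:H} involves only one block, so $\PP_\F$ is the product of its projections $\Sx_i$ to the blocks. By \eqref{eq:block}, $\Sx_i$ is the convex hull of one point for each $s\in\F_i$. By (iii), the affine map $(\lambda_{i,s})_{s\subseteq N_i}$ sends these points to distinct unit vectors. They are therefore affinely independent, and $\Sx_i$ is a simplex of dimension $|\F_i|-1$.

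(b) By \eqref{eq:block}, the value of a linear function at $c_G$ has the form $\sum_i w_i(\pa_G(i))$. The graphs in $\G_\F$ that maximize it thus form the class $\G_\E$, where $\E_i$ is the set of maximizers of $w_i$ in $\F_i$. So every face is some $\PP_\E$. Conversely, for $\E\subseteq\F$, the system \eqref{eq:H} for $\E$ arises from the one for $\F$ by turning some inequalities into equations, so $\PP_\E$ is a face. This face determines $\E$, because by (iii) we have $s\in\E_i$ exactly when $\lambda_{i,s}$ is not identically zero on $\PP_\E$.

(c), (d) By (a), $\dim\PP_\E=\sum_i(|\E_i|-1)$. Dimension $0$ means that $\G_\E$ is a single graph. Dimension $1$ means that one $\E_i$ has two members and all others have one. This gives both descriptions of the edges, and shows that each vertex lies on $\sum_i(|\F_i|-1)=\dim\PP_\F$ edges. Codimension $1$ means that $\E$ arises by deleting one set $s$ from one $\F_i$ with $|\F_i|\geq2$. By \eqref{eq:H} this is the face $\lambda_{i,s}=0$, and (iii) identifies its vertices.
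\end{proof}

\subsection{Proofs of Theorem \ref{thm:diag} and the corollaries}\label{sec:special}

\begin{proof}
Apply Theorem \ref{thm:main} to the following parent lists.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Statement & $\F_i$ & $\dim\Sx_i$\\
\hline
Theorem \ref{thm:diag}, $i$ a disease & $\{\emptyset\}$ & $0$\\
Theorem \ref{thm:diag}, $i$ a symptom & $\{s:s\subseteq A\}$ & $2^m-1$\\
Corollary \ref{cor:order} & $\{s:s\subseteq N_i\}$ & $2^{i-1}-1$\\
Corollary \ref{cor:fixed} & $\{s:\Omega_i^0\subseteq s\subseteq\Omega_i^1\}$ & $2^{d_i}-1$\\
Corollary \ref{cor:bounded} & $\{s\subseteq N_i:|s|\leq k\}$ & $\sum_{l=1}^k\binom{i-1}{l}$\\
\hline
\end{tabular}
\end{center}
By \eqref{eq:block}, $x_i(t)$ vanishes on $\PP_\F$ when $t$ is contained in no member of $\F_i$. Dropping these terms from \eqref{eq:lambda} gives the displayed inequalities. In the last row of the table, the number of remaining coordinates in block $i$ equals $\dim\Sx_i$, which gives full-dimensionality.

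It remains to identify the factors. Suppose that all members of $\F_i$ lie in a set $D\subseteq N_i$. By \eqref{eq:block}, up to zero coordinates, the vertices of $\Sx_i$ are the imsets of the diagnosis models with diseases $D$, symptom $i$, and parent set in $\F_i$. If $\F_i$ consists of all subsets of $D$, then $\Sx_i$ is therefore $\PP_{|D|,1}$, so the latter is a simplex. In general $\Sx_i$ is spanned by some vertices of that simplex, and hence is a face of it.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Connection to the original proof}

Xi and Yoshida give two routes to the simplex $\PP_{m,1}$. One constructs five families of cost vectors \cite[Lemma 3.1]{XY}, and the shorter one computes the dimension by induction on subsets \cite[Theorem 6.1]{XY}. Either route is followed by inductions for the products, arguments with auxiliary graphs and cost vectors for the edges, and a three-case evaluation of alternating sums for the facets.

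That last evaluation, in the proof of \cite[Theorem 3.8]{XY}, is Proposition \ref{prop:key}(iii) for one symptom. There it serves to identify the facets of a simplex that has already been obtained. Here it comes first and reduces to the identity \eqref{eq:identity}, and the same polynomial yields (i) and (ii) by substitution. The simplices then need no separate lemma, and the edges and facets come from a dimension count. The random graph in part (a) uses the same product weights as the inductions in \cite{XY}, for all nodes at once.

\subsection{Open problems}

The argument depends on the ordering. The graphs $1\to2$ and $2\to1$ have the same characteristic imset but different parent sets, so no functions can satisfy Proposition \ref{prop:key}(iii) on a class containing both. For unordered nodes with at most $k$ parents each, J.~I.~Coons, B.~Hollering, and N.~C.~Paul give all facets for $k=1$ and several families of facets for $k=2$ \cite{CHP}. To our knowledge, a complete description for $k\geq2$ and arbitrary $n$ remains open.

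\end{document}
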